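\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\title{Time-Varying Strongly Convex Optimization with a Drifting Hessian:\\ Optimal Dimension-Free Tracking from One Gradient per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of the minimizer of a time-varying cost that is $m$-strongly convex with an $M$-Lipschitz gradient, when one exact gradient of the current cost is available in each sampling period $\delta$. The error of gradient descent is proportional to $\kappa=M/m$. Acceleration lowers this factor to $\sqrt\kappa$ if the cost can be frozen and queried repeatedly. We determine the best factor when it cannot. Suppose that the time derivative of the gradient is at most $K$ along the optimal trajectory, and that the Hessian changes at a rate of at most $\theta M$ per sample. For $\theta>0$ and $\kappa$ above an absolute constant, the optimal steady-state error, in the worst case over all dimensions, equals $\tau K\delta/m$ up to absolute constants, where
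\[
\tau=\min\{\kappa,\ \sqrt\kappa+\kappa^{5/4}\theta^{1/2}\}
\qquad\text{and}\qquad
\tau=\min\{\kappa,\ \sqrt\kappa+\kappa\theta^{1/3}+\kappa^{4/3}\theta^{2/3}\}
\]
for general and for quadratic costs, respectively. Thus acceleration is intact up to $\theta\asymp\kappa^{-3/2}$ and is lost at $\theta\asymp\kappa^{-1/2}$. In between, quadratics are not the hardest costs. The upper bounds are attained by algorithms that know $m$, $M$ and $\theta$ and use $O(n)$ memory and $O(n)$ operations per sample in dimension $n$. The lower bounds hold for randomized algorithms with unlimited memory and computation.
\end{abstract}

\noindent\textbf{Keywords:} time-varying optimization, convex optimization, information streaming, acceleration, oracle complexity

\section{Introduction}
In real-time control and estimation, a cost often changes on the time scale of a single gradient evaluation. The task is then to follow the trajectory
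\begin{equation}\label{eq:opt}
x^\star(t)=\arg\min_{x\in\real^n}f(x,t),\qquad t\in\real_{\ge0},
\end{equation}
from information collected at the times $t_k=k\delta$. Rostami and Kia~\cite{RK} asked how well this can be done with $O(n)$ work per sample, which rules out inverting the Hessian. They argued that an algorithm should use the temporal variation of the cost, and proposed prediction steps that do so.

Their analysis assumes that $\|\nabla_{xt}f(x,t)\|$ is bounded uniformly in $x$. For a quadratic cost, this forces the Hessian to be constant. It therefore excludes least squares with a changing Gram matrix, and predictive control with changing weights. In this paper we let the Hessian drift at a prescribed rate, and find the best tracking error at every rate.

\medskip\noindent\emph{Literature review}

\smallskip\noindent
Prediction-correction methods attain errors of order $\delta^2$ by using the inverse Hessian~\cite{SMKLR}, and of order $\delta^p$ by taking several correction steps on each sampled cost~\cite{KMT}. A bound on the time derivative of the Hessian is a standard assumption in this literature. Other methods use a known model of the time variation~\cite{VB}.

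The closest work to ours is that of Madden, Becker and Dall'Anese~\cite{MBD}, who measure the error in units of the displacement of the minimizer per sample. They show that online gradient descent, studied earlier in~\cite{Pop}, has error of order $\kappa$. They also prove a lower bound of order $\sqrt\kappa$ for linear-span methods in infinite dimension. They match it by running Nesterov's method on a frozen cost for about $\sqrt\kappa$ samples. This needs gradients of past costs, which are unavailable when gradients are measured on a running system.

Without freezing, momentum is fragile. The heavy-ball method diverges on a quadratic whose Hessian switches at every sample~\cite{MBD}; see also~\cite{Gib}. Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT} show that Chebyshev methods keep an accelerated rate if the Hessian stays within a fraction of $m$ of a fixed matrix. Over $\sqrt\kappa$ samples, this corresponds to a change of order $\kappa^{-3/2}M$ per sample. In decentralized optimization, consensus cannot be accelerated over arbitrarily changing networks~\cite{KGGR}, and~\cite{MRKG} studies this obstruction when few edges change per step. We know of no result that gives the optimal factor, between $\sqrt\kappa$ and $\kappa$, as a function of the rate of change of the Hessian.

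\medskip\noindent\emph{Statement of contribution}

\smallskip\noindent
We determine this factor up to absolute constants for smooth strongly convex costs, and separately for quadratic costs (Theorem~\ref{thm:main}). The result concerns one exact query per sample and the worst case over the dimension. It holds for every positive drift rate and every $\kappa$ above an absolute constant.

Both upper bounds come from $O(n)$ prediction-update algorithms. The algorithm for quadratic costs extracts an additional descent direction from the drift of the Hessian itself. The lower bounds hold in finite dimension, for algorithms that may also read $\nabla_tf$ and $\nabla_{xt}f$ at the query point. Hence, in this model, work beyond $O(n)$ per sample improves the dimension-free error by at most a constant factor. The longer proofs are in the appendix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We put $x_k^\star=x^\star(t_k)$ and $\kappa=M/m$.

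\begin{assump}[Strong convexity and Lipschitz gradient]\label{as:1}
The maps $f$ and $\nabla_xf$ are continuously differentiable in $(x,t)$, and $m\mathbf I\preceq\nabla_{xx}f(x,t)\preceq M\mathbf I$ for all $x$ and $t$, where $m>0$.
\end{assump}

\begin{assump}[Temporal variation]\label{as:2}
For all $x$, $t$ and $t'$,
\[
\|\nabla_{xt}f(x^\star(t),t)\|\le K,\qquad
\|\nabla_{xx}f(x,t)-\nabla_{xx}f(x,t')\|\le\Theta|t-t'|.
\]
\end{assump}

The first inequality is the bound on $\nabla_{xt}f$ in~\cite{RK}, imposed only on the optimal trajectory. The relative drift of the Hessian per sample is
\[
\theta=\Theta\delta/M .
\]
Let $\cF$ be the class of costs, in all dimensions, that satisfy both assumptions. Let $\cQ\subset\cF$ consist of those that are quadratic in $x$.

\begin{lem}[Drift of the minimizer and of the gradient]\label{lem:drift}
Every $f\in\cF$ satisfies
\[
\|\dot x^\star(t)\|\le K/m,\qquad \|\nabla_{xt}f(x,t)\|\le K+\Theta\|x-x^\star(t)\|.
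\]
\end{lem}
\begin{proof}
The first bound follows by differentiating $\nabla_xf(x^\star(t),t)=0$. The map $\nabla_xf(\cdot,t)-\nabla_xf(\cdot,t')$ is $\Theta|t-t'|$-Lipschitz. Hence $\nabla_{xt}f(\cdot,t)$ is $\Theta$-Lipschitz, which gives the second bound.
\end{proof}

\section{Objective statement}
A \emph{streaming algorithm} starts from a given point $x_0$. At each time $t_k$, $k\ge1$, it chooses one query point, receives the values of $f$, $\nabla_xf$, $\nabla_tf$ and $\nabla_{xt}f$ at that point and that time, and outputs $x_k$. It may be randomized and may use $m,M,K,\Theta,\delta$. Its memory and computation are unrestricted. Our objective is to find
\[
\mathcal E(\cC)=\inf_{\text{algorithms}}\ \sup_{f\in\cC}\ \mathbb E\limsup_{k\to\infty}\|x_k-x_k^\star\|,\qquad \cC\in\{\cF,\cQ\}.
\]
The baseline is gradient descent, $x_{k+1}=x_k-M^{-1}\nabla_xf(x_k,t_{k+1})$. By Lemma~\ref{lem:drift} it satisfies
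\begin{equation}\label{eq:gd}
\|x_{k+1}-x_{k+1}^\star\|\le(1-1/\kappa)\big(\|x_k-x_k^\star\|+K\delta/m\big),
\end{equation}
so $\mathcal E(\cF)\le\kappa K\delta/m$. Define
\[
\tau_\cF=\min\{\kappa,\ \sqrt\kappa+\kappa^{5/4}\theta^{1/2}\},\qquad
\tau_\cQ=\min\{\kappa,\ \sqrt\kappa+\kappa\theta^{1/3}+\kappa^{4/3}\theta^{2/3}\}.
\]

\begin{thm}[Optimal tracking error]\label{thm:main}
There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $K,\Theta,\delta>0$,
\[
\mathcal E(\cF)\asymp\tau_\cF\,\frac{K\delta}{m},\qquad
\mathcal E(\cQ)\asymp\tau_\cQ\,\frac{K\delta}{m}.
\]
\end{thm}
The theorem follows from Theorems~\ref{thm:F}, \ref{thm:Q} and~\ref{thm:low} below.

\begin{rem}[Regimes of the drift]
The orders of the two factors are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
&$\theta\le\kappa^{-3/2}$&$\kappa^{-3/2}\le\theta\le\kappa^{-1}$&$\kappa^{-1}\le\theta\le\kappa^{-1/2}$&$\theta\ge\kappa^{-1/2}$\\\hline
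$\tau_\cF$&$\sqrt\kappa$&$\kappa^{5/4}\theta^{1/2}$&$\kappa^{5/4}\theta^{1/2}$&$\kappa$\\
$\tau_\cQ$&$\sqrt\kappa$&$\kappa\theta^{1/3}$&$\kappa^{4/3}\theta^{2/3}$&$\kappa$
\end{tabular}
\end{center}
A relative drift of only $\kappa^{-1/2}$ per sample makes gradient descent optimal up to a constant. At $\theta=1/\kappa$, the factor is $\kappa^{3/4}$ for general costs and $\kappa^{2/3}$ for quadratic costs. No such gap occurs in static optimization, where quadratics attain the worst-case rate~\cite{NY,Nes}.
\end{rem}

\section{$O(n)$ algorithms with one gradient per sample}
Our algorithms use gradients only. They have one design parameter $N=2^r$, where $r\ge0$ is an integer and $N^2\le\kappa$. It will be the speedup over gradient descent, up to a constant. Put
\[
\lambda=M/N^2,\qquad \lambda_j=4^j\lambda,\qquad n_j=320\cdot2^{r-j},\qquad I=n_0+\dots+n_r\le640N.
\]
Time is divided into blocks of $T\asymp N$ samples. Within a block, $f_s$ is the cost at the $s$-th sample and $\bar x$ is the minimizer of $f_T$. The algorithm enters the block with a point $z$, initially $x_0$. It outputs $z$ until the last sample, where it replaces $z$ by a new point $z^+$.

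The prediction step spends the block looking for a point $y$ at which the residual
\begin{equation}\label{eq:res}
R=\nabla f_T(y)+\lambda(y-z)
\end{equation}
will be small. The update step is one gradient step with the long stepsize $1/\lambda=N^2/M$. It is the hybrid proximal extragradient step of Solodov and Svaiter~\cite{SS}, and the next lemma is a form of their basic inequality.

\begin{lem}[Error reduction due to the update step]\label{lem:hpe}
Let $\rho=m/\lambda=N^2/\kappa$ and $z'=z-\nabla f_T(y)/\lambda$. Then
\[
\|z'-\bar x\|^2\le\big(1-\tfrac25\rho\big)\|z-\bar x\|^2-\tfrac12\|y-z\|^2+\|R\|^2/\lambda^2 .
\]
\end{lem}
\begin{proof}
Expanding the square gives
\[
\|z'-\bar x\|^2=\|z-\bar x\|^2-\tfrac2\lambda\nabla f_T(y)^\top(y-\bar x)-\|y-z\|^2+\|R\|^2/\lambda^2 .
\]
Strong convexity gives $\nabla f_T(y)^\top(y-\bar x)\ge m\|y-\bar x\|^2$. By the Cauchy--Schwarz inequality,
$2\rho\|y-\bar x\|^2+\frac12\|y-z\|^2\ge\frac{\rho}{2\rho+1/2}\|z-\bar x\|^2$. The claim follows since $\rho\le1$.
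\end{proof}

The residual enters this bound only through its square, because the update uses a true gradient of $f_T$. This allows the Hessian to change by much more than $m$ within a block.

The prediction is computed by Algorithm~\ref{alg:pred}. It runs Nesterov's method~\cite{Nes} under increasing regularization, a device due to Allen-Zhu~\cite{AZ} and Lan, Ouyang and Zhang~\cite{LOZ}. Its stages shrink geometrically, so the later stages see costs that are geometrically closer to $f_T$.

\begin{algorithm}[t]
\caption{Prediction from $z$, using a gradient surrogate $\hat g$}\label{alg:pred}
\begin{algorithmic}[1]
\State $y\gets z$, \ $\bar z\gets z$
\For{$j=0,\dots,r$}
\State $\bar z\gets(\bar z+3y)/4$, \ $w\gets y$
\For{$i=1,\dots,n_j$}
\State $x\gets y+\frac{2}{i+1}(w-y)$
\State $w\gets w-\frac{i}{4M}\big(\hat g(x)+\lambda_j(x-\bar z)\big)$
\State $y\gets y+\frac{2}{i+1}(w-y)$
\EndFor
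\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\begin{lem}[Accuracy of the prediction step]\label{lem:pred}
Let $\psi$ be convex with an $M$-Lipschitz gradient, and let $\nu_0,\nu_1,\ell_1\ge0$. Suppose that the $i$-th of the $I$ calls to $\hat g$ in Algorithm~\ref{alg:pred} satisfies
\[
\|\hat g(x)-\nabla\psi(x)\|\le\nu_0+(I+1-i)\big(\nu_1+\ell_1\|x-z\|\big).
\]
If $I\ell_1/\lambda$ is below a small absolute constant, then the output satisfies
\[
\|\nabla\psi(y)+\lambda(y-z)\|\le\tfrac14\lambda\|y-z\|+C\big(\sqrt I\,\nu_0+I\nu_1\big).
\]
\end{lem}
The proof is in Appendix~\ref{app:up}. Algorithm~\ref{alg:F} combines the two steps.

\begin{algorithm}[t]
\caption{$O(n)$ algorithm for general costs (one block, $T=I+1$)}\label{alg:F}
\begin{algorithmic}[1]
\Statex \underline{\textsf{Prediction}}
\State Compute $y$ by Algorithm~\ref{alg:pred}, answering its $i$-th call with $\hat g(x)=\nabla f_i(x)$
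\Statex \underline{\textsf{Update}}
\State $z^+\gets z-\lambda^{-1}\nabla f_T(y)$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence guarantee for general costs]\label{thm:F}
There is an absolute constant $c_*>0$ with the following property. Let $f\in\cF$. Run Algorithm~\ref{alg:F} with the largest $N=2^r$ such that $N^2\le\kappa$ and $N^4\kappa\theta^2\le c_*$, or gradient descent if there is no such $N$. Then, with $\tau=\tau_\cF$,
\begin{equation}\label{eq:upper}
\|x_k-x_k^\star\|\le2e^{-ck/\tau}\|x_0-x_0^\star\|+C\tau\,\frac{K\delta}{m}\qquad\text{for all }k\ge0 .
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:up}.

\subsection{An $O(n)$ algorithm that uses the drift of a quadratic cost}
Algorithm~\ref{alg:F} treats the change of the gradient during a block as an error. For a quadratic cost, this change also carries information about the minimizer.

To see this, let $H_s$ be the Hessian of $f_s$, and suppose for the moment that the minimizer $\bar x$ does not move. The measurable vector $v_s=\nabla f_s(z)-\nabla f_1(z)$ then equals $(H_s-H_1)(z-\bar x)$. Since the Hessians are symmetric,
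\begin{equation}\label{eq:ito}
(z-\bar x)^\top\sum_{s<i}(H_{s+1}-H_s)v_s=\sum_{s<i}(v_{s+1}-v_s)^\top v_s
=\frac12\|v_i\|^2-\frac12\sum_{s<i}\|v_{s+1}-v_s\|^2 .
\end{equation}
The second equality is the discrete form of the pathwise It\^o formula~\cite{Fol}. Whenever the squared drift exceeds its quadratic variation, the vector sum on the left points away from the minimizer. A step against it compensates for the damage that the drift does to the prediction. Only the quadratic variation remains. It grows like $T$, whereas the squared drift can grow like $T^2$.

Algorithm~\ref{alg:Q} computes this sum by parts from gradient differences, with $\ell=\Theta\delta>0$. It keeps the partial sum at which the drift is largest.

\begin{algorithm}[t]
\caption{$O(n)$ algorithm for quadratic costs (one block, $T=4I+1$)}\label{alg:Q}
\begin{algorithmic}[1]
\State $P\gets0$, \ $v_0\gets0$, \ $\bar v\gets0$; start Algorithm~\ref{alg:pred} from $z$
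\Statex \underline{\textsf{Prediction}}
\For{$i=1,\dots,I$}
\State $g_i\gets\nabla f_{4i-3}(z)$, \ $v_i\gets g_i-g_1$
\State $P\gets P+\ell\big[\nabla f_{4i-2}\big(z+(v_i-v_{i-1})/\ell\big)-g_i\big]$
\State $D_i\gets\ell\big[\nabla f_{4i-1}(z+v_i/\ell)-g_i\big]-P$
\State \textbf{if} $\|v_i\|\ge\bar v$ \textbf{then} $\bar v\gets\|v_i\|$, \ $D\gets D_i$
\State Answer the $i$-th call of Algorithm~\ref{alg:pred} with $\hat g(x)=\nabla f_{4i}(x)-v_i$
\EndFor
\State Let $y$ be the output of Algorithm~\ref{alg:pred}
\Statex \underline{\textsf{Update}}
\State $z^+\gets z-\lambda^{-1}\nabla f_T(y)-8\lambda^{-2}D$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence guarantee for quadratic costs]\label{thm:Q}
There is an absolute constant $c_*>0$ with the following property. Let $f\in\cQ$ and $\Theta>0$. Run Algorithm~\ref{alg:Q} with the largest $N=2^r$ such that $N^2\le\kappa$ and $N^3(\theta+\kappa\theta^2)\le c_*$, or gradient descent if there is no such $N$. Then~\eqref{eq:upper} holds with $\tau=\tau_\cQ$.
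\end{thm}
The proof, which allows the minimizer to move, is in Appendix~\ref{app:up}.

\begin{rem}[Computational cost]
Both algorithms store a fixed number of vectors. At each sample they evaluate one gradient and perform $O(n)$ further operations. They do not need to know $K$. The analysis assumes exact gradients and exact arithmetic, and the constants have not been optimized.
\end{rem}

\section{Lower bounds for all streaming algorithms}
The next result shows that the steady-state error and the time constant in~\eqref{eq:upper} are both optimal.

\begin{thm}[Limits on tracking and on convergence]\label{thm:low}
Let $\kappa\ge\kappa_0$, $\theta>0$ and $\cC\in\{\cF,\cQ\}$. For every streaming algorithm the following hold, in dimensions bounded by a fixed polynomial in $\kappa+1/\theta$.
\begin{enumerate}
\item[(i)] If $K>0$, there is an $f\in\cC$ for which, almost surely,
\[
\limsup_{k\to\infty}\|x_k-x_k^\star\|\ge c\,\tau_\cC K\delta/m .
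\]
\item[(ii)] There is an $f\in\cC$ with a constant minimizer $x^\star\ne x_0$ for which, with probability at least $1/2$, we have $\|x_k-x^\star\|\ge\frac16\|x_0-x^\star\|$ for all $k\le c\,\tau_\cC$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:low}. It starts from the classical chain, along which an algorithm discovers one coordinate per query~\cite{NY,Nes}. We add a hidden coordinate that carries a fixed fraction of the minimizer and is coupled only to undiscovered nodes. As the algorithm advances, this coupling must be withdrawn without disturbing the minimizer. We give three ways to do so, and they produce the three terms of $\tau_\cQ$ and $\tau_\cF$ that depend on $\theta$. The first switches one node per sample. The second switches many nodes slowly and temporarily lowers their curvature. The third also switches slowly, and holds the minimizer in place with a nonquadratic term that the algorithm is unlikely ever to see.

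\begin{rem}[Temporal derivatives]
Assumption~\ref{as:2} does not restrict second derivatives in time. The hard costs use this freedom, and are constant in time near every sampling instant. This is why reading $\nabla_tf$ and $\nabla_{xt}f$ does not help in the worst case.
\end{rem}

\section{Conclusion}
We found the optimal dimension-free tracking error, up to absolute constants, for ill-conditioned strongly convex costs with a drifting Hessian and one gradient per sample. Algorithms with $O(n)$ work per sample attain it. Acceleration disappears gradually as the relative drift per sample grows from $\kappa^{-3/2}$ to $\kappa^{-1/2}$, and it does so according to different laws for quadratic and general costs. We have not determined the optimal error in small fixed dimension, under gradient noise, or under bounds on higher time derivatives.

\appendix
\section{Appendix: proofs of the upper bounds}\label{app:up}

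\begin{proof}[Proof of Lemma~\ref{lem:pred}]
Let $\bar z_j$ be the value of $\bar z$ in stage $j$. Let $y_j$ be the value of $y$ at the start of that stage, so that $y_0=z$ and the output is $y=y_{r+1}$. The function $F_j=\psi+\frac{\lambda_j}2\|\cdot-\bar z_j\|^2$ is $\lambda_j$-strongly convex with a $2M$-Lipschitz gradient. Let $p_j$ be its minimizer. Let $\eta_j$ be the largest norm of a gradient error in stage $j$, and put $\Sigma=\sum_j\eta_j$.

We first analyze one stage, in the manner of~\cite{SLB}. Denote its iterates by $x^i,w^i,y^i$ and its gradient errors by $\xi^i$. Put $a_i=i/(4M)$ and $S_i=i(i+1)/(8M)$. Then
\[
S_iy^i=S_{i-1}y^{i-1}+a_iw^i,\qquad y^i-x^i=\tfrac{a_i}{S_i}(w^i-w^{i-1}),\qquad 2Ma_i^2\le S_i .
\]
Smoothness at $x^i$, followed by convexity, gives
\[
S_iF_j(y^i)\le S_{i-1}F_j(y^{i-1})+a_iF_j(p_j)+a_i\nabla F_j(x^i)^\top(w^i-p_j)+\tfrac12\|w^i-w^{i-1}\|^2 .
\]
Substitute $a_i\nabla F_j(x^i)=w^{i-1}-w^i-a_i\xi^i$, and let $\Psi_i=2S_i(F_j(y^i)-F_j(p_j))+\|w^i-p_j\|^2$. We obtain $\Psi_i\le\Psi_{i-1}+2a_i\eta_j\sqrt{\Psi_i}$, and hence
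\begin{equation}\label{eq:Psi}
\sqrt{\Psi_i}\le\|y_j-p_j\|+2S_i\eta_j .
\end{equation}

Put $d_0=\|z-p_0\|$ and $d_{j+1}=\|y_{j+1}-p_j\|$. For $j\ge1$, the function $F_j$ equals $F_{j-1}+\frac38\lambda_j\|\cdot-y_j\|^2$ up to a constant. Comparing its values at $p_j$ and $p_{j-1}$ shows that $\|y_j-p_j\|\le d_j$. Strong convexity gives $\Psi_{n_j}\ge\lambda_jS_{n_j}d_{j+1}^2$, and $112^2\le\lambda_jS_{n_j}\le C$. Thus~\eqref{eq:Psi} gives $\lambda_{j+1}d_{j+1}\le\lambda_jd_j/28+C\eta_j$, so
\begin{equation}\label{eq:sumd}
\sum_{j=1}^{r+1}\lambda_jd_j\le\lambda d_0/27+C\Sigma .
\end{equation}
Since $\|y_{j+1}-y_j\|\le d_j+d_{j+1}$, we have $\|y-y_j\|\le2\sum_{i\ge j}d_i$. Therefore
\[
\|\nabla F_0(y)\|\le\|\nabla F_r(y)\|+\sum_{j=1}^r\tfrac34\lambda_j\|y-y_j\|\le3\sum_{j=1}^{r+1}\lambda_jd_j\le\lambda d_0/9+C\Sigma .
\]
Strong convexity also gives $\lambda d_0\le\lambda\|y-z\|+\|\nabla F_0(y)\|$. Hence
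\begin{equation}\label{eq:F0}
\|\nabla F_0(y)\|\le\tfrac18\lambda\|y-z\|+C\Sigma,\qquad \lambda d_0\le\tfrac98\lambda\|y-z\|+C\Sigma .
\end{equation}

Each query is a convex combination of the points $w^i$ of its stage. By \eqref{eq:Psi}--\eqref{eq:F0}, all queries therefore lie within $C(\|y-z\|+\Sigma/\lambda)$ of $z$. At most $2n_j$ calls remain when stage $j$ begins, so the hypothesis gives
\[
\Sigma\le(r+1)\nu_0+2I\nu_1+CI\ell_1\big(\|y-z\|+\Sigma/\lambda\big).
\]
When $I\ell_1/\lambda$ is small, the term in $\Sigma$ on the right can be absorbed on the left. Substituting the result in~\eqref{eq:F0} and using $r+1\le\sqrt I$ proves the lemma.
\end{proof}

For the next two proofs, fix a block and put
\[
\ell=\Theta\delta,\quad e=z-\bar x,\quad \Delta=\frac{TK\delta}{m},\quad \sigma=K\delta+\ell\Delta,\quad \nu=\sigma+\ell\|e\|,\quad \varepsilon=\frac{T\ell}{\lambda}\le CN^3\theta .
\]
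By Lemma~\ref{lem:drift}, the minimizer stays within $\Delta$ of $\bar x$ during the block, and
\begin{equation}\label{eq:block}
\|\nabla f_s(x)-\nabla f_{s'}(x)\|\le|s-s'|\big(\sigma+\ell\|x-\bar x\|\big)\le|s-s'|\big(\nu+\ell\|x-z\|\big).
\end{equation}
If $\varepsilon\le1$, then also $T\sigma/\lambda=(\rho+\varepsilon)\Delta\le2\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:F}]
If no admissible $N$ exists, then $\tau\ge c\kappa$ and~\eqref{eq:gd} suffices. Otherwise $\varepsilon^2\le CN^6\theta^2\le Cc_*\rho$. By~\eqref{eq:block}, Lemma~\ref{lem:pred} applies with $\psi=f_T$ and $(\nu_0,\nu_1,\ell_1)=(0,\nu,\ell)$. It gives
\[
\|R\|/\lambda\le\tfrac14\|y-z\|+C(\varepsilon\|e\|+\Delta).
\]
For small $c_*$, Lemma~\ref{lem:hpe} now yields
\begin{equation}\label{eq:contr}
\|z^+-\bar x\|^2\le(1-\rho/5)\|e\|^2+C\Delta^2 .
\end{equation}
The norm $\|e\|$ exceeds the error at the end of the previous block by at most $\Delta$. So each block multiplies the error by at most $1-\rho/10$ and adds at most $C\Delta$. Within a block, the error grows by at most $\Delta$. This proves~\eqref{eq:upper} with $T/\rho\le C\kappa/N$ in place of $\tau$. Finally, $\kappa/N\le C\tau$ because $N\ge1$ and $N$ is maximal.
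\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
As above, it suffices to prove~\eqref{eq:contr} when an admissible $N$ exists. In that case
\begin{equation}\label{eq:small}
\varepsilon\le Cc_*,\qquad \varepsilon^2/T\le CN^5\theta^2\le Cc_*\rho .
\end{equation}
Let $\bar v=\max_i\|v_i\|$, and put
\[
a=\|y-z\|,\qquad b=\bar v/\lambda,\qquad E=(\sqrt T\,\nu+T\sigma)/\lambda\le\varepsilon\|e\|/\sqrt T+4\Delta .
\]

\emph{The residual.} Let $\psi(x)=g_1^\top(x-z)+\frac12(x-z)^\top H_T(x-z)$. The error of the $i$-th call is
\[
\hat g(x)-\nabla\psi(x)=\nabla f_{4i}(z)-g_i+(H_{4i}-H_T)(x-z).
\]
Thus Lemma~\ref{lem:pred} applies with $(\nu_0,\nu_1,\ell_1)=(3\nu,0,4\ell)$. Moreover, $\nabla f_T(y)-\nabla\psi(y)=\nabla f_T(z)-g_1$ has norm at most $\bar v+4\nu$. Hence
\begin{equation}\label{eq:Rq}
\|R\|/\lambda\le a/4+b+CE .
\end{equation}

\emph{The additional direction.} Let $i$ be the index with $D=D_i$, so that $\|v_i\|=\bar v$. By~\eqref{eq:block}, $D$ differs by a vector of norm at most $(i+2)\ell\nu\le T\ell\nu$ from
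\[
H_{4i-1}v_i-\sum_{l=1}^iH_{4l-2}(v_l-v_{l-1})=(H_{4i-1}-H_{4i-2})v_i+\sum_{l=1}^{i-1}(H_{4l+2}-H_{4l-2})v_l .
\]
In particular,
\begin{equation}\label{eq:Dnorm}
\|D\|/\lambda^2\le T\ell(\bar v+\nu)/\lambda^2\le\varepsilon(b+E).
\end{equation}
Put $\tilde v_l=\nabla f_{4l-2}(z)-g_1$. Then $\|\tilde v_l-v_l\|\le\nu$ and $\|\tilde v_{l+1}-\tilde v_l\|\le4\nu$. We have $H_se=\nabla f_s(z)-\nabla f_s(\bar x)$. So, by~\eqref{eq:block} at $\bar x$, the vector $(H_{4l+2}-H_{4l-2})e$ is within $4\sigma$ of $\tilde v_{l+1}-\tilde v_l$. As in~\eqref{eq:ito}, it follows that
\[
e^\top(H_{4l+2}-H_{4l-2})v_l\ge\tfrac12\|\tilde v_{l+1}\|^2-\tfrac12\|\tilde v_l\|^2-12\nu^2-4\sigma\bar v .
\]
Sum over $l$, and use $\|\tilde v_1\|\le\nu$, $\|\tilde v_i\|^2\ge\bar v^2-2\nu\bar v$ and $\ell\|e\|\le\nu$. This gives
\begin{equation}\label{eq:De}
e^\top D\ge\tfrac12\bar v^2-(2\nu+T\sigma)\bar v-5T\nu^2\ge\lambda^2\big(\tfrac14b^2-CE^2\big).
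\end{equation}

\emph{The update.} We have $z^+=z'-8D/\lambda^2$, where $z'$ is as in Lemma~\ref{lem:hpe} and $\|z'-z\|\le a+\|R\|/\lambda$. That lemma and \eqref{eq:Rq}--\eqref{eq:De} give
\begin{align*}
\|z^+-\bar x\|^2&=\|z'-\bar x\|^2-16\lambda^{-2}D^\top e-16\lambda^{-2}D^\top(z'-z)+64\lambda^{-4}\|D\|^2\\
&\le\big(1-\tfrac25\rho\big)\|e\|^2-\tfrac12a^2+\big(\tfrac3{16}a^2+3b^2\big)-4b^2+C\varepsilon(a^2+b^2)+CE^2 .
\end{align*}
For small $c_*$, the terms in $a^2$ and $b^2$ have a nonpositive sum. The bound on $E$ and~\eqref{eq:small} then give~\eqref{eq:contr}.
\end{proof}

\section{Appendix: proof of Theorem~\ref{thm:low}}\label{app:low}
The auxiliary notation of this appendix is independent of that of Appendix~\ref{app:up}. Time $s$ is measured in samples, and a dot denotes $\partial_s$. Fix integers $B\ge1$, $N\ge1$ and $G\ge B^2$, and put
\[
\epsilon=G^{-1/2},\qquad \lambda=Gm,\qquad\text{so that}\quad \epsilon^2\lambda=m .
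\]
The integer $B$ will be a large absolute constant. Until Step~6, the constants $c$ and $C$ do not depend on it.

\medskip\noindent\textbf{Step 1: the chain.}
Take $L=4N(G+2B)$ nodes, divided into consecutive groups of $4N$ nodes indexed by $i=1-B,\dots,G+B$. The first $N$ nodes of group $i$ form \emph{port} $i$. Let $\gamma_i\in\real^L$ be the indicator of port $i$ divided by $\sqrt N$. Define $J$ by
\[
(J^{-1})_{kl}=\lambda^{-1}\tanh\!\big(\tfrac1{2BN}\big)\,e^{-|k-l|/(BN)} .
\]
For $0<\varrho<1$, the matrix $(\varrho^{|k-l|})$ has a tridiagonal inverse and its eigenvalues lie between $\frac{1-\varrho}{1+\varrho}$ and $\frac{1+\varrho}{1-\varrho}$~\cite{KMS}. Thus $J$ is tridiagonal, and
\begin{equation}\label{eq:J}
\lambda\mathbf I\preceq J\preceq9B^2N^2\lambda\mathbf I,\qquad
\gamma_i^\top J^{-1}\gamma_j\asymp\frac{e^{-4|i-j|/B}}{B\lambda}.
\end{equation}

\medskip\noindent\textbf{Step 2: two schedules.}
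Fix $A_0>0$ and let $A_j=A_0(1+\epsilon\max\{j,0\})^3$. We define a scalar $A(s)$ and vectors $b(s),\beta(s),\pi(s)$ with nonnegative entries. Stage $j\in\{1,\dots,G\}$ occupies the interval $[3N(j-1),3Nj]$ and starts from
\[
A=A_{j-1},\qquad b=\epsilon\lambda\sum_{i\ge j}\gamma_i,\qquad \beta=\epsilon\lambda\sum_{i<j}A_i\gamma_i,\qquad \pi=0 .
\]
It has three phases of length $N$. In the \emph{gradual} schedule, the following changes are made linearly in time.
\begin{enumerate}
\item $A$ rises to $A_j$.
\item The coefficient of $\gamma_j$ in $b$ falls to zero, while $\pi$ rises to $\epsilon\lambda A_j\gamma_j$.
\item $\pi$ falls to zero, while the coefficient of $\gamma_j$ in $\beta$ rises to $\epsilon\lambda A_j$.
\end{enumerate}
In the \emph{nodewise} schedule, $\pi\equiv0$, phase 1 is the same, and phase 2 is idle. During the $l$-th unit interval of phase 3, the entry at the $l$-th node of port $j$ is moved linearly from $Ab$ to $\beta$.

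In both schedules, $\beta+\pi+Ab$ is constant during phases 2 and 3. The speed
\[
V=\|\dot b\|+(\|\dot\beta\|+\|\dot\pi\|)/A+\lambda\dot A/A
\]
is at most $C\epsilon\lambda/N$ in the gradual schedule, and at most $C\epsilon\lambda/\sqrt N$ in the nodewise one. Put
\[
h=J^{-1}b,\qquad \mu=h^\top\beta/A,\qquad w^\star=J^{-1}(\beta+\pi+Ab),\qquad x^\star=(A,w^\star).
\]
Entrywise, $\beta+\pi+Ab\le\epsilon\lambda A\sum_i\gamma_i$. Hence $h$, $J^{-1}\beta/A$ and $w^\star/A$ have norm at most $2$, and $\|x^\star\|\le3A$.

During stage $j$, the vector $b$ is supported on ports $i\ge j$ and contains ports $j+1,\dots,j+B$ in full. The vector $\beta$ is supported on ports $i\le j$ and contains ports $j-B,\dots,j-1$ in full, with $A_i\ge A/8$ on them. The entries of $J^{-1}$ are positive, so~\eqref{eq:J} gives
\begin{equation}\label{eq:mu}
\mu\asymp Bm,\qquad \gamma_j^\top h\asymp\epsilon,\qquad \gamma_j^\top w^\star\ge c\epsilon A .
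\end{equation}

\medskip\noindent\textbf{Step 3: a quadratic with a hidden coordinate.}
For $x=(u,w)\in\real\times\real^L$, put $y=w-J^{-1}(\beta+\pi+ub)$ and
\[
\varphi_0(x,s)=\tfrac\mu2(u-A)^2+\tfrac12y^\top Jy+\pi^\top y .
\]
By the choice of $\mu$,
\begin{equation}\label{eq:grad}
\nabla\varphi_0=\big((\mu+b^\top h)u-b^\top w,\ \ Jw-\beta-ub\big),\qquad \nabla\varphi_0(x^\star)=(-h^\top\pi,\ \pi).
\end{equation}
The norm bounds of Step~2 and $\mu\le C\lambda$ give $|\dot\mu|\le CV$, and then $\|\partial_s\nabla^2\varphi_0\|\le CV$.

For a direction $x'=(u',w')$, put $y'=w'-u'h$. The map $S:(u',w')\mapsto(u',y')$ and its inverse have norm at most $3$. The Hessian form of $\varphi_0$ is
\begin{equation}\label{eq:form}
\mathcal B=\mu u'^2+y'^\top Jy',\qquad cBm\|x'\|^2\le\mathcal B\le CB^2N^2\lambda\|x'\|^2 .
\end{equation}

Let $o_j$ be the number of nodes before port $j$. Write each integer $s>-N$ as $s=3Nj-N+l$ with $j\ge0$ and $1\le l\le3N$. Define $F(s)=o_j+N+l$, except that $F(s)=o_j+l$ in the nodewise schedule when $j\ge1$. Then $F$ is strictly increasing. At integer times $s\ge0$, the vector $\beta$ vanishes beyond node $F(s)$, and $b$ vanishes up to and including that node. Let
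\[
\cK_s=\{(0,w):\ w_l=0\text{ for all }l>F(s)\}.
\]
Since $J$ is tridiagonal, \eqref{eq:grad} shows that $\varphi=\varphi_0$ satisfies
\begin{equation}\label{eq:chain}
\nabla\varphi(\cK_s,s)\subset\cK_{s+1}\qquad\text{at integer times }s .
\end{equation}

\medskip\noindent\textbf{Step 4: three costs with minimizer $x^\star$.}
Each cost consists of a quadratic $\varphi$ that satisfies~\eqref{eq:chain}, plus a term $\cN$ that is zero in the first two cases.

\smallskip
\emph{(a)} Use the nodewise schedule and $\varphi=\varphi_0$. Since $\pi=0$, the minimizer is $x^\star$. The Hessian changes at speed at most $C\epsilon\lambda/\sqrt N$.

\smallskip
\emph{(b)} Use the gradual schedule, and in stage $j$ let
\[
\varphi=\varphi_0+\frac{h^\top\pi}{2A}\,u^2-\frac\omega2(\gamma_j^\top w)^2,\qquad \omega=\frac{\|\pi\|}{\gamma_j^\top w^\star}\le C\lambda .
\]
By~\eqref{eq:grad}, $\nabla\varphi(x^\star)=0$. The added terms vanish in phase 1. In phases 2 and 3, $w^\star$ is constant, so $|\dot\omega|\le C\lambda/N$. The coefficient $h^\top\pi/A$ lies in $[0,Cm]$ and changes at speed at most $CV$. Hence the Hessian changes at speed at most $C\lambda/N$.

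Port $j$ lies either entirely beyond node $F(s)$ or entirely before it, so~\eqref{eq:chain} persists. By~\eqref{eq:J} and~\eqref{eq:mu},
\[
\omega(\gamma_j^\top w')^2\le2\omega(\gamma_j^\top J^{-1}\gamma_j)\,y'^\top Jy'+2\omega(\gamma_j^\top h)^2u'^2\le(C/B)\,\mathcal B .
\]
For large $B$, the Hessian form of $\varphi$ therefore lies between $\mathcal B/2$ and $2\mathcal B$.

\smallskip
\emph{(c)} Use the gradual schedule and $\varphi=\varphi_0$. In the variables $a=u/A$ and $\xi=y/A$, let
\[
\cN=c_0\lambda A^2\,Q(a,\xi)-A\,\chi(a,\xi)\,\pi^\top\xi,\qquad
Q=q(a)\sigma(\xi)+W(a),\qquad \sigma(\xi)=\frac{\|\xi\|^2}{1+\|\xi\|^2}.
\]
Here $c_0$ is a small absolute constant, and the remaining functions are fixed once and for all as follows.
\begin{itemize}
\item $\chi$ is a smooth function of $(a-1)^2+\|\xi\|^2$. It equals $1$ near $(1,0)$ and vanishes at distance $1/2$ or more from that point.
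\item $q\in C^3$, with $q(a)=\max\{a-\frac14,0\}^4$ for $a\le2$ and $q(a)=0$ for $a\ge3$.
\item $W$ is smooth and convex, zero for $a\le\frac32$ and affine for $a\ge4$. On $[2,3]$ it satisfies $W''\ge|q''|+q'^2$.
\end{itemize}
Then $\cN=0$ for $u\le A/4$. In the coordinates $(u,y)$, the gradient of $\cN$ at $x^\star$ is $(0,-\pi)$, which cancels that of $\varphi_0$.

We check convexity. Since $\|\nabla\sigma\|^2\le4\sigma$, we have $|2q'u'\nabla\sigma^\top y'|\le q'^2\sigma u'^2/32+128\|y'\|^2$. The Hessian form of $Q$ is therefore at least
\[
\big[(q''-q'^2/32)\sigma+W''\big]u'^2-C\|y'\|^2 .
\]
For $a\le2$ we have $q'^2/32\le q''/2$. Hence the bracket is nonnegative everywhere, and it is at least $\frac3{10}\|\xi\|^2$ on the support of $\chi$. Fix $c_0$ so that $c_0C\le1/4$ for this constant $C$.

Because $\|\pi\|\le\epsilon\lambda A$, the Hessian form of the second term of $\cN$ is at most
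\[
C\epsilon\lambda\big(\|\xi\|u'^2+|u'|\,\|y'\|+\|y'\|^2\big)
\le\tfrac3{10}c_0\lambda\|\xi\|^2u'^2+Cm\,u'^2+\tfrac14\lambda\|y'\|^2
\]
in absolute value, and it vanishes off the support of $\chi$. Here we used Young's inequality and $\epsilon\le1/B$, with $B$ large. So the Hessian form of $\cN$ is at least $-Cm\,u'^2-\frac12\lambda\|y'\|^2$. By~\eqref{eq:mu}, this is at least $-\mathcal B/2$ for large $B$. In particular, $x^\star$ minimizes $\varphi_0+\cN$.

We also have
\begin{equation}\label{eq:Nb}
\|\nabla\cN\|\le C\lambda A,\qquad \|\nabla^2\cN\|\le C\lambda,\qquad \|\partial_s\nabla^2\cN\|\le CV .
\end{equation}
To see this, put $p=\pi/(\lambda A)$ and $\Xi=c_0Q-\chi\,p^\top\xi$. Then $\nabla\cN=\lambda AS^\top\nabla\Xi$ and $\nabla^2\cN=\lambda S^\top\nabla^2\Xi\,S$. The derivatives of $\Xi$ of orders one to three are bounded, which gives the first two estimates. At fixed $x$,
\[
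\dot a=-a\dot A/A,\qquad \dot\xi=-\xi\dot A/A-J^{-1}(\dot\beta+\dot\pi)/A-aJ^{-1}\dot b,\qquad \|\dot S\|+\|\dot p\|\le CV/\lambda .
\]
The third derivatives of $\Xi$ vanish unless $a\in[\frac14,4]$, and those that involve $\xi$ are bounded by $C/(1+\|\xi\|)$. The chain rule gives the third estimate. So the Hessian of cost (c) changes at speed at most $C\epsilon\lambda/N$.

\smallskip
\emph{Drift at the minimizer.} For each of the three costs, the time derivative of the gradient at $x^\star$ is minus the Hessian applied to $\dot x^\star$. In phases 2 and 3, $\dot x^\star=0$. In phase 1, $\pi=0$ and $\dot x^\star=\dot A(1,h)$. This direction has $y'=0$, so $\nabla^2\cN(x^\star)$ annihilates it, while $\nabla^2\varphi$ maps it to $(\mu\dot A,0)$. The drift at the minimizer is therefore at most
\begin{equation}\label{eq:Kb}
\mu\dot A\le CBm\cdot3\epsilon(1+\epsilon G)^2A_0/N\le CB\epsilon\lambda A_0/N .
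\end{equation}

\medskip\noindent\textbf{Step 5: hiding the coordinates.}
We lift the costs to matrices $X\in\real^{(L+1)\times d}$ with the Frobenius norm. Let $e_1,\dots,e_d$ be the standard basis of $\real^d$, and let $u(X)$ be the $u$-entry of $Xe_1$. Define
\[
\hat\varphi(X,s)=\varphi(Xe_1,s)+\frac12\sum_{l=2}^d(Xe_l)^\top\nabla^2\varphi\,(Xe_l),\qquad
\hat f=\hat\varphi+\zeta\big(\|X\|/\Lambda\big)\,\cN(Xe_1,s).
\]
Here $\Lambda=GA_G$, and $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

Since $\cN$ vanishes near the origin, \eqref{eq:Nb} gives $|\cN|\le C\lambda A\|x\|$, $\|\partial_s\nabla\cN\|\le CV\|x\|$ and $|\partial_s\cN|\le CV\|x\|^2$. So the terms with derivatives of $\zeta$ change the Hessian by at most $C\lambda A_G/\Lambda=Cm$, and its speed by at most $CV$. By~\eqref{eq:form}, for large $B$,
\begin{equation}\label{eq:final}
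m\mathbf I\preceq\nabla^2\hat f\preceq CB^2N^2Gm\,\mathbf I .
\end{equation}
The minimizer is $X^\star=x^\star e_1^\top$, near which $\zeta=1$. The speed bounds of Step~4 and~\eqref{eq:Kb} remain valid.

The next lemma uses a simulation argument based on rotational invariance, in the spirit of~\cite{Che}.

\begin{lem}[The coordinate $u$ stays hidden]\label{lem:hide}
Consider $T_0$ consecutive samples of quadratics $\varphi(\cdot,s)$ that satisfy~\eqref{eq:chain} for nested subspaces $\cK_s\subset\{u=0\}$. Let $\eta>0$, $d\ge4T_0(L+1)/\eta^2$ and $n=(L+1)d$. Let $U$ be a uniformly random isometry from $\real^{(L+1)\times d}$ onto $\real^n$. Suppose that an algorithm reads one value and one gradient of $\hat\varphi(U^{-1}\cdot,s)$, at a common point, in each sample. Then, with probability at least $1/2$, every query and every output $UX$ satisfies $|u(X)|\le\eta\|X\|$.
\end{lem}
\begin{proof}
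Fix the randomness of the algorithm. We reveal $U$ on growing subspaces
\[
\mathcal V=\{Y+ke_1^\top:\ \text{all rows of }Y\text{ lie in }\mathcal R,\ k\in\cK_s\},
\]
starting with $\mathcal R=\{0\}\subset\real^d$. We maintain two properties. The revealed data determine all replies so far, and conditionally on these data $U$ is a uniformly random extension of $U|_{\mathcal V}$.

Suppose the algorithm produces a point $UX$. The component of $X$ in $\mathcal V$ is known. Its component in $\mathcal V^\perp$ has known length and a uniformly random direction. We may generate that direction by projecting a fresh standard Gaussian matrix $Z$ onto $\mathcal V^\perp$. Then $X\in\mathcal V+\real Z$. We reveal $Z$, add its rows to $\mathcal R$, and reveal $U$ on the enlarged $\mathcal V$, which contains $X$. If $X=Y+ke_1^\top$ is a query, then
\[
\nabla\hat\varphi(X,s)=\nabla^2\varphi\,Y+\nabla\varphi(k,s)\,e_1^\top .
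\]
By~\eqref{eq:chain}, this lies in $\mathcal V$ once $\cK_s$ is replaced by $\cK_{s+1}$. We make that replacement and reveal $U$ accordingly. Each operation conditions only on images or preimages of vectors that are already determined, so both properties persist.

At the end, $\mathcal R$ is spanned by $2T_0(L+1)$ independent Gaussian vectors. If $\Pi$ is the orthogonal projection onto $\mathcal R$, then $\mathbb E\|\Pi e_1\|^2\le2T_0(L+1)/d\le\eta^2/2$. The $u$-row of every $X\in\mathcal V$ lies in $\mathcal R$, so $|u(X)|\le\|\Pi e_1\|\,\|X\|$. Markov's inequality completes the proof.
\end{proof}

Take $\eta=A_0/(8\Lambda)<1/8$. On the event of the lemma, every query has $\|X\|\ge2\Lambda$ or $u(X)\le A_0/4$. The values and gradients of $\hat f$ and $\hat\varphi$ agree at such points, so the algorithm has the same run on both costs. Moreover, $\|X-X^\star\|<A/2$ would imply $u(X)>A/2>\|X\|/8$. Hence, on this event,
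\begin{equation}\label{eq:far}
\text{the output at each integer time }s\in[0,3NG]\text{ has error at least }A(s)/2 .
\end{equation}

\medskip\noindent\textbf{Step 6: completion of the proof.}
Fix $B$ large enough for the preceding steps, and write the upper bound in~\eqref{eq:final} as $C_1N^2Gm$ with $C_1\ge1$. Put $\kappa_0=C_1B^2$ and $N_{\max}=\lfloor\sqrt{\kappa/\kappa_0}\rfloor$. For $1\le N\le N_{\max}$, choose $G=\lfloor\kappa/(C_1N^2)\rfloor\ge B^2$. Then the Hessian lies between $m\mathbf I$ and $M\mathbf I$, and
\[
NG\ge c\kappa/N,\qquad \lambda\le M/N^2,\qquad \epsilon\lambda\le M/(N\sqrt\kappa).
\]
The Hessian speeds of costs (a), (b) and (c), divided by $M$, are thus at most $C\kappa^{-1/2}N^{-3/2}$, $CN^{-3}$ and $C\kappa^{-1/2}N^{-2}$. For each cost, take the least positive integer $N$ that makes this bound at most $\theta/2$. Then
\begin{equation}\label{eq:choice}
\frac\kappa N\ge c\min\{\kappa,\kappa^{4/3}\theta^{2/3}\},\qquad
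\frac\kappa N\ge c\min\{\kappa,\kappa\theta^{1/3}\},\qquad
\frac\kappa N\ge c\min\{\kappa,\kappa^{5/4}\theta^{1/2}\},
\end{equation}
respectively. Costs (a) and (b) are quadratic. It therefore suffices to prove the theorem with $\kappa/N$ in place of $\tau_\cC$ when $N\le N_{\max}$, and separately with $\sqrt\kappa$ in place of $\tau_\cC$ for a quadratic cost. The latter bound also covers the case $N>N_{\max}$.

\smallskip
\emph{Part (i).} An \emph{episode} consists of four parts of integer length.
\begin{enumerate}
\item Interpolate linearly, over $\lceil2/\theta\rceil$ samples, from $\frac m2\|X\|^2$ to $\hat f(X,0)-\langle\nabla\hat f(0,0),X\rangle$. The minimizer stays at $0$, and the Hessian speed is at most $\theta M/2$. The quadratic part satisfies~\eqref{eq:chain} with $\cK_s=\{0\}$.
\item For $-N\le s\le0$, use $\hat f(X,0)+(s/N)\langle\nabla\hat f(0,0),X\rangle$. The Hessian is constant, and the gradient drifts at speed $\|\beta(0)\|/N=\sqrt B\epsilon\lambda A_0/N$. Since only $\beta$ is rescaled in~\eqref{eq:grad}, property~\eqref{eq:chain} holds with the subspaces of Step~3.
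\item For $0\le s\le3NG$, use $\hat f(X,s)$.
\item Interpolate linearly back to $\frac m2\|X\|^2$. The minimizers along this path form a bounded set. So both speeds are as small as desired if this part is long enough.
\end{enumerate}
By~\eqref{eq:Kb}, the drift at the minimizer is at most $K\delta/2$ throughout if $A_0=c\,\epsilon NK\delta/m$ with $c$ small. For this choice,
\[
A_G\ge\epsilon^{-3}A_0=c\,NG\,\frac{K\delta}m\ge c\,\frac\kappa N\,\frac{K\delta}m .
\]

Concatenate infinitely many episodes, each composed with an independent uniformly random isometry. Set $s=\vartheta(t/\delta)$, where $\vartheta$ is smooth, satisfies $0\le\vartheta'\le2$, and equals $k$ in a neighborhood of each integer $k$. The resulting cost satisfies Assumptions~\ref{as:1} and~\ref{as:2}. Its time derivatives vanish at the sampling instants, so they give the algorithm no information.

Apply Lemma~\ref{lem:hide} to the first three parts of an episode. By~\eqref{eq:far}, conditionally on all earlier episodes, the error reaches $A_G/2$ with probability at least $1/2$. Hence it does so infinitely often, almost surely. By Fubini's theorem, the same holds for some fixed sequence of isometries. The quantities $L$, $T_0$ and $1/\eta$ are polynomially bounded in $\kappa+1/\theta$, and so is $n$.

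For the bound with $\sqrt\kappa$, use cost (a) with $N=N_{\max}$ and omit the third part of each episode. Only that part required a relation between $N$ and $\theta$. Now $G\le4B^2$, and~\eqref{eq:far} at $s=0$ gives the error $A_0/2\ge c\sqrt\kappa\,K\delta/m$.

\smallskip
\emph{Part (ii).} Translate so that $x_0=0$, and set $A_j=A_0$ for all $j$. The estimates of Steps 2 to 5 remain valid, and $x^\star$ is now constant. Use $\hat f$ on $[0,3NG]$ and hold it constant afterwards, with one random isometry and the same change of time. By~\eqref{eq:far}, with probability at least $1/2$ the first $3NG\ge c\kappa/N$ outputs have error at least $A_0/2\ge\|x^\star\|/6$. By averaging, this also holds for some fixed isometry. For the bound with $\sqrt\kappa$, take cost (a) with $N=N_{\max}$ and use only the interval $[0,N]$, on which the cost does not change. \qed

\end{document}
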